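# A Short Proof of Posterior Consistency for the Rubbery Polya Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

The rubbery Polya tree (rPT) is a random probability measure whose beta branching probabilities may be dependent within each level of the tree. Consider an rPT centered on $P_0$ through dyadic quantiles, with a common beta parameter $\alpha_m$ at level $m$. We give a short, self-contained proof of the posterior consistency theorem of Nieto-Barajas and Müller for this prior. Hölder's inequality reduces the problem to the prior moments of order $1/2$, $1$ and $2$ of the likelihood ratio, and each takes a few lines to bound. The proof also needs less than the original hypotheses. Weak consistency holds at every $P^\star\ll P_0$ if $\sum_m\alpha_m^{-1}<\infty$. Hellinger consistency holds if $P^\star$ has finite Kullback-Leibler divergence from $P_0$ and $\alpha_m\ge cb^m$ for some $c>0$ and $b>2$. The original result has $b=8$.

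Key words: Bayes nonparametrics, Hellinger distance, Polya tree, posterior consistency, tail free distribution.

## 1 Introduction

A Polya tree (PT) generates a random distribution by repeatedly splitting mass in independent beta proportions (Ferguson, 1974; Lavine, 1992). Nieto-Barajas and Müller (2012) introduced the rubbery Polya tree (rPT), in which a Markov chain links the proportions within each level. Their main theoretical result, Corollary 2 of their paper, concerns the centered rPT with beta parameter $\alpha_m$ at level $m$, and a true density at finite Kullback-Leibler divergence from the center. It states that the posterior is weakly consistent if $\sum_m\alpha_m^{-1/2}<\infty$, and strongly consistent if $\alpha_m$ grows at least as fast as $8^m$.

Their proof refers to two arguments written for the PT. For weak consistency, Ghosal et al. (1999) show that Kullback-Leibler neighborhoods have positive prior mass, after which the testing theorem of Schwartz (1965) applies. For strong consistency, Barron et al. (1999) prove a general theorem based on bracketing entropy, and then construct a sieve whose complement has exponentially small prior mass. Walker (2004) avoids sieves by covering the space of densities with Hellinger balls and summing the square roots of their prior probabilities. For the PT this allows $\alpha_m\propto m^{3+q}$ with $q>0$. His computation needs an explicit covering and beta tail estimates, and it uses independence within levels, which the rPT gives up.

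Closest to our approach is the work of Walker and Hjort (2001). They observed that the square root of the likelihood ratio is exponentially small away from the truth, with no condition on the size of the model. This carries over to the ordinary posterior when the maximized likelihood ratio is subexponential; see also Bariletto and Walker (2025). For an infinite tree, however, the likelihood is unbounded.

We replace the maximum of the likelihood ratio by its second moment under the prior. This moment factors into a shallow and a deep part of the tree. The shallow part is a histogram, and is bounded by counting. The deep part is bounded by Hölder's inequality and a single beta moment, whatever the dependence within levels. Weak consistency then follows from the same argument applied to a finite tree. We use no tests, coverings or sieves, and we quote no consistency theorem or property of the rPT.

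Several ingredients are classical. The martingale construction of the density is due to Kraft (1964), and the counting bound is familiar from universal coding (Shtarkov, 1987). Our lower bound on the marginal likelihood condenses ideas of Schwartz (1965) and Lavine (1994). Cutting the tree at a level that depends on the sample size follows Barron et al. (1999). The reduction of weak consistency to finite partitions goes back to Freedman (1963) and Fabius (1964).

Section 2 defines the prior and constructs its density. Section 3 bounds the three moments and proves consistency. Section 4 comments on the scope of the argument.

All densities below are taken with respect to $P_0$. We write $\mathcal K(g,f)=\int g\log(g/f)\,\mathrm dP_0$ and $H^2(f,g)=\int(\sqrt f-\sqrt g)^2\,\mathrm dP_0$. Neither quantity depends on the dominating measure. The symbols $\Pr$ and $\mathrm E$ refer to the prior, with the data held fixed, and $\mathrm E^\star$ denotes expectation over the data.

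## 2 The Rubbery Polya Tree

### 2.1 The model

Let $P_0$ be an absolutely continuous distribution on $\mathbb R$ with cdf $F_0$. The cells at level $m$ are

$$B_{mj}=\Big(F_0^{-1}\big(\tfrac{j-1}{2^m}\big),\,F_0^{-1}\big(\tfrac{j}{2^m}\big)\Big]\cap\mathbb R,\qquad j=1,\dots,2^m,$$

with $F_0^{-1}(0)=-\infty$ and $F_0^{-1}(1)=\infty$. Thus $P_0(B_{mj})=2^{-m}$, and the cells generate the Borel sets up to $P_0$-null sets.

**Definition 1** (Nieto-Barajas and Müller, 2012). Fix numbers $\alpha_m>0$ and integers $\delta_{mj}\ge0$. Independently for each $m\ge1$, draw $Y_{m1}\sim\mathrm{Be}(\alpha_m,\alpha_m)$ and then, successively for $j=1,3,\dots,2^m-3$,

$$Z_{mj}\sim\mathrm{Bin}(\delta_{mj},Y_{mj}),\qquad Y_{m,j+2}\sim\mathrm{Be}(\alpha_m+Z_{mj},\ \alpha_m+\delta_{mj}-Z_{mj}).$$

Put $Y_{m,j+1}=1-Y_{mj}$ for odd $j$. The *centered rPT* is the random probability measure $P$ with $P(B_{mj})=Y_{mj}\,P(B_{m-1,\lceil j/2\rceil})$, where $B_{01}=\mathbb R$.

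We need only three properties of this construction.

(A) Different levels are independent.

(B) Every $Y_{mj}$ has the $\mathrm{Be}(\alpha_m,\alpha_m)$ distribution.

(C) For each $M$, the vector $(P(B_{Mj}))_j$ falls in any given nonempty open subset of the probability simplex with positive probability.

Property (A) is part of the definition. For (B), suppose that $Y_{mj}\sim\mathrm{Be}(\alpha_m,\alpha_m)$ with $j$ odd. By beta-binomial conjugacy, $Y_{m,j+2}$ is drawn from the conditional law of $Y_{mj}$ given $Z_{mj}$, so it has the same marginal law. Induction and symmetry give (B). For (C), the odd-indexed $Y_{mj}$ with $m\le M$ have a positive joint density on the open unit cube, and the cell probabilities map this cube continuously onto the interior of the simplex.

### 2.2 Finite trees and the random density

Set $W_m(x)=2Y_{mj}$ for $x\in B_{mj}$, and define

$$f_M(x)=\prod_{m\le M}W_m(x),\qquad T_M(x)=\liminf_{L\to\infty}\prod_{M<m\le L}W_m(x),\qquad \tau_M=\sum_{m>M}\frac1{\alpha_m}.$$

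The function $f_M$ equals $2^MP(B_{Mj})$ on $B_{Mj}$. It is the density of the *finite tree* stopped at level $M$. Put $f=T_0$. Then $f=f_MT_M$ for every $M$, and by (A) the two factors are independent.

**Proposition 1** *Assume $\sum_m\alpha_m^{-1}<\infty$. For every $x$, every $M\ge0$ and every integer $k\ge1$,*

$$\mathrm E\,T_M(x)^k\le e^{k^2\tau_M/4},\qquad\text{and}\qquad \mathrm E\,T_M(x)^{-1}\le e^{\tau_M}\ \text{ if }\tau_M\le\tfrac12. \tag{1}$$

*Proof.* For $Y\sim\mathrm{Be}(\alpha,\alpha)$,

$$\mathrm E(2Y)^k=\prod_{i=0}^{k-1}\Big(1+\frac{i}{2\alpha+i}\Big)\le e^{k^2/(4\alpha)},\qquad \mathrm E(2Y)^{-1}=1+\frac1{2\alpha-2}\le e^{1/\alpha}\ \text{ if }\alpha\ge2 .$$

The partial products defining $T_M(x)$ form a nonnegative martingale, so they converge a.s. Multiply the bounds over the levels, using (A) and (B), and apply Fatou's lemma. $\diamond$

**Corollary 1** *If $\sum_m\alpha_m^{-1}<\infty$, then a.s. $P$ has density $f$.*

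*Proof.* Under the product of the prior and $P_0$, the martingale $f_L(x)$ has second moments at most $e^{\tau_0}$, so it converges to $f$ in $L^2$. For $L\ge m$ we have $\int_{B_{mj}}f_L\,\mathrm dP_0=P(B_{mj})$. Letting $L\to\infty$ gives $\int_{B_{mj}}f\,\mathrm dP_0=P(B_{mj})$ a.s., for each of the countably many cells. $\diamond$

## 3 Posterior consistency

Let $X_1,X_2,\dots$ be i.i.d. from $P^\star\ll P_0$, with density $g$. Let $g_M$ be the histogram equal to $2^MP^\star(B_{Mj})$ on $B_{Mj}$. From now on, "a.s." refers to the law of the data.

Assume $\sum_m\alpha_m^{-1}<\infty$. The posterior is

$$\Pr(A\mid X_1,\dots,X_n)=\frac{\mathrm E(R_n1_A)}{\mathrm ER_n},\qquad R_n=\prod_{i=1}^n\frac{f(X_i)}{g(X_i)}. \tag{2}$$

By (1), each $f(x)$ is positive with prior probability one and has finite moments of all positive orders. Hence $0<\mathrm ER_n<\infty$ a.s.

### 3.1 Three moments of the likelihood ratio

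For $\varepsilon>0$, define

$$A_\varepsilon=\{H(f,g)>\varepsilon\},\qquad U_n=\mathrm E(R_n^{1/2}1_{A_\varepsilon}),\qquad V_n=(\mathrm ER_n^2)^{1/2}.$$

**Proposition 2** *Assume $\sum_m\alpha_m^{-1}<\infty$, and let $M\ge1$.*

*i. For every $n$, $\ \mathrm E^\star U_n\le e^{-n\varepsilon^2/2}$.*

*ii. For every $n$, $\ \mathrm E^\star V_n\le(n+1)^{2^M}e^{n^2\tau_M/2}$.*

*iii. If $\mathcal K(g,1)<\infty$ and $\tau_M\le\frac12$, then $\liminf_n n^{-1}\log\mathrm ER_n\ge-\tau_M-\mathcal K(g,g_M)$ a.s.*

*Proof.* (i) For a fixed density $f$,

$$\mathrm E^\star R_n^{1/2}=\Big(\int\sqrt{fg}\,\mathrm dP_0\Big)^n=\big\{1-\tfrac12H^2(f,g)\big\}^n.$$

This is at most $e^{-n\varepsilon^2/2}$ on $A_\varepsilon$. Now apply Fubini's theorem.

(ii) Let $S(x_1,\dots,x_n)=\sup_q\prod_iq(x_i)$, where $q$ ranges over the probability densities that are constant on the cells of level $M$. By Hölder's inequality and (1),

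$$\mathrm E\prod_{i=1}^nT_M(X_i)^2\le\prod_{i=1}^n\big\{\mathrm E\,T_M(X_i)^{2n}\big\}^{1/n}\le e^{n^2\tau_M}.$$

Since $f=f_MT_M$ and $f_M$ is one of the densities $q$, it follows that

$$V_n\le e^{n^2\tau_M/2}\,\frac{S(X_1,\dots,X_n)}{\prod_ig(X_i)},\qquad\text{so}\qquad \mathrm E^\star V_n\le e^{n^2\tau_M/2}\int S\,\mathrm dP_0^n .$$

Partition $\mathbb R^n$ according to the number of coordinates in each of the $2^M$ cells. There are at most $(n+1)^{2^M}$ classes. On a class $D$ every product $\prod_iq(x_i)$ is constant, and therefore

$$\int_DS\,\mathrm dP_0^n=\sup_q\int_D\prod_iq(x_i)\,\mathrm dP_0^n\le1.$$

Summing over the classes gives (ii).

(iii) Fix $\eta\in(0,1)$ and let $G=\{f_M\ge(1-\eta)g_M\}$. This event contains a neighborhood of the histogram $(1-\eta)g_M+\eta$, so $\Pr(G)>0$ by (C). Since $T_M$ is independent of $f_M$,

$$\mathrm ER_n\ge\Pr(G)\,(1-\eta)^n\Big\{\prod_{i=1}^n\frac{g_M(X_i)}{g(X_i)}\Big\}\ \mathrm E\prod_{i=1}^nT_M(X_i).$$

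Two uses of Jensen's inequality, followed by (1), give

$$\log\mathrm E\prod_iT_M(X_i)\ge\sum_i\mathrm E\log T_M(X_i)\ge-\sum_i\log\mathrm E\,T_M(X_i)^{-1}\ge-n\tau_M .$$

The function $\log(g/g_M)$ is $P^\star$-integrable because $\mathcal K(g,1)<\infty$. By the strong law of large numbers, $n^{-1}\sum_i\log\{g_M(X_i)/g(X_i)\}\to-\mathcal K(g,g_M)$ a.s. Let $\eta\downarrow0$ along a sequence. $\diamond$

The only facts about $T_M$ used here are (1) and its independence of $f_M$. Proposition 2 therefore also holds for the finite tree stopped at level $M$, with $T_M$ replaced by $1$ and $\tau_M$ by $0$.

### 3.2 Strong and weak consistency

Write $F$ and $F^\star$ for the cdfs of $P$ and $P^\star$.

**Theorem 1** *Let $P$ be a centered rPT with arbitrary $\delta_{mj}$, let $P^\star\ll P_0$ have density $g$, and let $\varepsilon>0$.*

*i. If $\mathcal K(g,1)<\infty$ and $\alpha_m\ge cb^m$ for all $m$, where $c>0$ and $b>2$, then*

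$$\limsup_n\frac1n\log\Pr\{H(f,g)>\varepsilon\mid X_1,\dots,X_n\}\le-\frac{\varepsilon^2}3\quad\text{a.s.} \tag{3}$$

*ii. If $\sum_m\alpha_m^{-1}<\infty$, then $\Pr\{\sup_x|F(x)-F^\star(x)|>\varepsilon\mid X_1,\dots,X_n\}\to0$ a.s.*

*Proof.* Since $R_n=(R_n^{1/2})^{2/3}(R_n^2)^{1/3}$, Hölder's inequality gives

$$\Pr(A_\varepsilon\mid X_1,\dots,X_n)\le\frac{(U_nV_n)^{2/3}}{\mathrm ER_n}.$$

By Markov's inequality and the Borel-Cantelli lemma, a.s. $U_n\le n^2e^{-n\varepsilon^2/2}$ and $V_n\le n^2\,\mathrm E^\star V_n$ for all large $n$. Hence (3) holds as soon as

$$\mathrm E^\star V_n\le e^{o(n)}\qquad\text{and}\qquad\liminf_nn^{-1}\log\mathrm ER_n\ge0\ \text{ a.s.} \tag{4}$$

(i) Choose $a\in(2,b)$ and take $M=\lceil\log_an\rceil$ in Proposition 2(ii). Then $2^M\log(n+1)=o(n)$ and $\tau_M=O(b^{-M})=o(1/n)$. This gives the first condition in (4).

For the second, martingale convergence gives $g_M\to g$ $P_0$-a.e. Since $t\log t$ is bounded below, Fatou's lemma yields

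$$\limsup_M\mathcal K(g,g_M)=\int g\log g\,\mathrm dP_0-\liminf_M\int g_M\log g_M\,\mathrm dP_0\le0 .$$

Now let $M\to\infty$ in Proposition 2(iii).

(ii) Fix $M$. For an event determined by $f_M$, the factor $\mathrm E\prod_iT_M(X_i)$ cancels from (2) by independence. So $f_M$ has the same posterior as under the finite tree stopped at level $M$. That posterior depends only on which cells of level $M$ the observations visit, and the sequence of these cells has the same law under $g$ and under $g_M$.

For the finite tree with true density $g_M$, which is bounded, Proposition 2 at level $M$ gives both conditions in (4). Consequently, in the original model,

$$\Pr\{H(f_M,g_M)>\varepsilon/4\mid X_1,\dots,X_n\}\to0\quad\text{a.s.}$$

The cells are intervals, so comparing the two cdfs at cell endpoints gives

$$\sup_x|F(x)-F^\star(x)|\le\int|f_M-g_M|\,\mathrm dP_0+\max_jP^\star(B_{Mj})\le2H(f_M,g_M)+\max_jP^\star(B_{Mj}).$$

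Because $P^\star\ll P_0$, we can choose $M$ so that the last term is at most $\varepsilon/2$. $\diamond$

The original statement follows at once.

**Corollary 2** (Nieto-Barajas and Müller, 2012) *Let $P$ be a centered rPT, and let $P^\star$ have finite Kullback-Leibler divergence from $P_0$. If $\sum_m\alpha_m^{-1/2}<\infty$, the posterior is a.s. weakly consistent at $P^\star$. If $\alpha_m\ge c\,8^m$ for some $c>0$, it is a.s. strongly consistent, that is, consistent in Hellinger distance or, equivalently, in $L^1$.*

*Proof.* Finite divergence implies $P^\star\ll P_0$, and $\sum_m\alpha_m^{-1/2}<\infty$ implies $\sum_m\alpha_m^{-1}<\infty$. Uniform convergence of cdfs implies weak convergence, so Theorem 1(ii) gives the first claim. The second is Theorem 1(i) with $b=8$. $\diamond$

## 4 Discussion

The Markov beta process entered the proof only through properties (A), (B) and (C). Theorem 1 therefore holds for every tail free prior on these cells that has the three properties. Dependence within a level causes no difficulty because Hölder's and Jensen's inequalities reduce each expectation over the deep levels to a single point $x$, and a single point meets only one branching variable per level.

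The condition $b>2$ comes from the two factors in Proposition 2(ii). The level $M$ must be shallow enough that $2^M\log n=o(n)$, and deep enough that $\tau_M=o(1/n)$. Theorem 1(i) thus covers choices such as $\alpha_m\propto4^m$, and Theorem 1(ii) covers the common choice $\alpha_m\propto m^2$. The original strong and weak statements, respectively, exclude these. We do not claim Hellinger consistency when $\alpha_m$ grows only polynomially. For the ordinary PT, the growth condition of Walker (2004) remains weaker than ours.

## References

Bariletto, N. and Walker, S. G. (2025), "On a necessary condition for posterior inconsistency," arXiv:2510.18126.

Barron, A., Schervish, M. J., and Wasserman, L. (1999), "The consistency of posterior distributions in nonparametric problems," *Annals of Statistics*, 27, 536–561.

Fabius, J. (1964), "Asymptotic behavior of Bayes estimates," *Annals of Mathematical Statistics*, 35, 846–856.

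Ferguson, T. S. (1974), "Prior distributions on spaces of probability measures," *Annals of Statistics*, 2, 615–629.

Freedman, D. A. (1963), "On the asymptotic behavior of Bayes estimates in the discrete case," *Annals of Mathematical Statistics*, 34, 1386–1403.

Ghosal, S., Ghosh, J. K., and Ramamoorthi, R. V. (1999), "Consistent semiparametric Bayesian inference about a location parameter," *Journal of Statistical Planning and Inference*, 77, 181–193.

Kraft, C. H. (1964), "A class of distribution function processes which have derivatives," *Journal of Applied Probability*, 1, 385–388.

Lavine, M. (1992), "Some aspects of Polya tree distributions for statistical modelling," *Annals of Statistics*, 20, 1222–1235.

— (1994), "More aspects of Polya tree distributions for statistical modelling," *Annals of Statistics*, 22, 1161–1176.

Nieto-Barajas, L. E. and Müller, P. (2012), "Rubbery Polya tree," *Scandinavian Journal of Statistics*, 39, 166–184. Results are numbered here as in the manuscript version.

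Schwartz, L. (1965), "On Bayes procedures," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 4, 10–26.

Shtarkov, Y. M. (1987), "Universal sequential coding of single messages," *Problems of Information Transmission*, 23, 175–186.

Walker, S. G. (2004), "New approaches to Bayesian consistency," *Annals of Statistics*, 32, 2028–2043.

Walker, S. G. and Hjort, N. L. (2001), "On Bayesian consistency," *Journal of the Royal Statistical Society, Series B*, 63, 811–821.
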